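# Floored Logits: A Short Proof of the Softmax Error Bound in HETAL

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a classifier under homomorphic encryption requires a polynomial approximation of softmax that stays accurate over a wide range of inputs. HETAL (Lee et al., 2023) builds one by subtracting an approximate maximum and applying domain extension polynomials. Its main theorem bounds the error independently of the number of extension steps. The published proof uses five lemmas, an external approximation theorem, and an additional oddness assumption. In this paper, we prove the full theorem from the definitions with two short lemmas. We compare both the exact and the compressed logits with one vector, obtained by raising all small logits to a common floor. The proof needs no oddness and removes one of the three terms in the original bound.

## 1. Introduction

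Homomorphic encryption (HE) lets a server evaluate polynomials on data that it cannot read. Softmax must therefore be replaced by a polynomial, which is reliable only on a bounded domain. This is a particular obstacle in training, where the logits grow from one iteration to the next.

Cheon et al. (2022) introduced domain extension polynomials (DEPs), which compress an exponentially long interval into a fixed one while barely moving points near the origin. Lee et al. (2023) combined DEPs with subtraction of an approximate maximum to approximate softmax in their transfer learning system, HETAL. Their Theorem A.6 bounds the error of this construction, and its proof is the only one known to us. That proof sorts the coordinates, treats large and small ones separately, and passes through two softmax vectors of lower dimension. It also needs the Jacobian of softmax and a derivative bound for iterated DEPs. In an update after publication, the authors note that it assumes the iterated DEP to be odd.

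In this paper, we give a direct proof. Our contributions are as follows:

- We reduce the analysis of iterated DEPs to one invariant: a point in the central interval stays there, and no point to its left overtakes it.
- We bound the change in softmax by adding three inequalities about a single floored vector. The argument is the same for every coordinate.
- We obtain a strictly smaller error bound, for all DEPs, odd or not. The error caused by domain extension is controlled in total variation, and hence in every coordinate.

## 2. Preliminaries

### 2.1. Softmax

Let $c\ge 2$ be the number of classes. For $\mathbf v\in\mathbb R^c$ and $S\subseteq\{1,\dots,c\}$, write

$$
P_{\mathbf v}(S)=\frac{\sum_{j\in S}e^{v_j}}{\sum_{j=1}^{c}e^{v_j}},
\qquad
\mathsf{Softmax}(\mathbf v)_i=P_{\mathbf v}(\{i\}).
$$

Adding the same constant to all coordinates of $\mathbf v$ leaves $P_{\mathbf v}$ unchanged.

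### 2.2. Domain Extension Polynomials

Fix $\delta,R>0$, an extension ratio $L>1$, and a radius $0<r<LR$. A polynomial $d$ belongs to the class $\mathscr D(\delta,r,R,LR)$ of DEPs if

- **(D1)** $|d(t)-t|\le\delta|t|^3$ for $t\in[-r,r]$;
- **(D2)** $0\le d'(t)\le1$ for $t\in[-r,r]$;
- **(D3)** $d(r)\le d(t)\le R$ for $t\in(r,LR]$;
- **(D4)** $-R\le d(t)\le d(-r)$ for $t\in[-LR,-r)$.

This definition is due to Cheon et al. (2022); see also Woo et al. (2026, Section II-C). The usual version has strict inequalities in (D3) and (D4). Allowing equality only enlarges the class.

For $i\ge0$ and $n\ge1$, put

$$
d_i(t)=L^i\,d(t/L^i),\qquad D_n=d_0\circ d_1\circ\cdots\circ d_{n-1}.
$$

These maps act on vectors coordinatewise. We use two constants throughout:

$$
\eta=\frac{\delta r^3L^2}{L^2-1},\qquad \tau=\frac{c-1}{c-1+e^r}.
$$

## 3. Algorithm

The HETAL approximation has three steps. It computes an approximate maximum $m=\mathsf{Amax}(\mathbf x)$, which falls short of the true maximum by at most $r$, and forms $\mathsf{Norm}(\mathbf x)=(x_1-m,\dots,x_c-m)$. It then applies $D_n$. Finally, it evaluates a polynomial $p$ that approximates softmax on $[-R,R]^c$. As in Lee et al. (2023), we analyze these steps in exact arithmetic.

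**Theorem.** *If $p$ has error less than $\epsilon$ on $[-R,R]^c$, then every $\mathbf x\in[-\frac12L^nR,\frac12L^nR]^c$ satisfies*

$$
\|\mathsf{Softmax}(\mathbf x)-p(D_n(\mathsf{Norm}(\mathbf x)))\|_\infty<\tau+\frac\eta2+\epsilon .
$$

The bound of Lee et al. (2023) is $\beta+\epsilon$, where in our notation

$$
\beta=\tau+\frac{c-1}{c-1+e^{r-\eta}}+\frac\eta2 . \tag{1}
$$

Our statement therefore implies theirs. Appendix A contains the formal version (Theorem A.3) and its complete proof.

The difficulty is that $D_n$ can move a logit below $-r$ a long way. We avoid tracking such logits by raising them all to $-r$. The softmax of the floored vector gives mass at least $1-\tau$ to the coordinates that were not raised. On each subset of these coordinates, the exact softmax has at least as much mass as the floored one, and the compressed softmax has at most $\eta/2$ less. The exact and compressed distributions must then be within $\tau+\eta/2$ of each other.

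## 4. Related Work

**Softmax Approximation.** The algorithm and the theorem we reprove are due to Lee et al. (2023). The threshold $-r$ and the terms $\tau$ and $\eta/2$ also come from their analysis. The estimate $|D_n(s)-s|\le\eta$ on $[-r,r]$, with its geometric series, goes back to Cheon et al. (2022), and we rederive it in Lemma A.1. Cho et al. (2024) and Li et al. (2026) prove error bounds for other homomorphic softmax algorithms, based on repeated normalization and squaring and on a coarse log-partition estimate, respectively.

**Softmax Perturbation.** The individual tools in Lemma A.2 are familiar. Inequality (5) below is a one-sided, linearized form of the comparison between total variation and Hilbert's projective metric. Cohen & Fausti (2023) give the sharp form of that comparison, which Li et al. (2026) also use. Flooring logits at a fixed distance below their maximum appears in a perturbation lemma of Li & Yang (2026, Lemma G.7). Bounding total variation through the mass that two distributions share is the standard idea behind coupling (Levin & Peres, 2017, Chapter 4). Our contribution is to combine these ideas so that one floored vector handles the whole error. The proof does not invoke any of the cited results.

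## 5. Conclusion

We proved the HETAL softmax bound from one invariant of DEPs and one comparison of probability distributions. The argument drops the oddness assumption and one error term. Since Lemma A.2 does not mention polynomials, it can also be used for other ways of compressing logits.

## A. Softmax approximation

### A.1. Theoretical error analysis

**Lemma A.1.** *Let $d\in\mathscr D(\delta,r,R,LR)$ and $n\ge1$. If $|s|\le r$ and $-L^nR\le t\le s$, then*

$$
|D_n(s)-s|\le\eta
\qquad\text{and}\qquad
-R\le D_n(t)\le D_n(s)\le R .
$$

*Proof.* Suppose first that $|s|\le r$ and $-LR\le t\le s$. Since $d(0)=0$ by (D1), condition (D2) gives $|d(s)|\le|s|$. Since $d$ is nondecreasing on $[-r,r]$, conditions (D3) and (D4) give $-R\le d(t)\le d(s)\le R$.

Apply these facts and (D1) to $s/L^i$ and $t/L^i$. Whenever $|s|\le r$ and $-L^{i+1}R\le t\le s$, we obtain

$$
|d_i(s)|\le r,\qquad
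-L^iR\le d_i(t)\le d_i(s)\le L^iR,\qquad
|d_i(s)-s|\le\delta r^3L^{-2i}. \tag{2}
$$

The first two statements are what is needed to apply (2) again, with index $i-1$, to the pair $d_i(s),d_i(t)$. Doing so for $i=n-1,\dots,0$ gives $-R\le D_n(t)\le D_n(s)\le R$. The total displacement of $s$ is at most $\delta r^3\sum_{i\ge0}L^{-2i}=\eta$. ∎

**Lemma A.2.** *Let $\mathbf y,\mathbf z\in\mathbb R^c$ with $\max_j y_j\ge0$. Put $w_j=\max(y_j,-r)$ and $H=\{j:y_j\ge-r\}$. Suppose that*

$$
z_j\le w_j+\eta\quad\text{for all }j,
\qquad
z_j\ge w_j-\eta\quad\text{for }j\in H .
$$

*Then $|P_{\mathbf y}(S)-P_{\mathbf z}(S)|\le\tau+\eta/2$ for every $S\subseteq\{1,\dots,c\}$.*

*Proof.* One of the weights $e^{w_j}$ with $j\in H$ is at least $1$. At most $c-1$ indices lie outside $H$, and each has weight $e^{-r}$. Hence

$$
P_{\mathbf w}(H)\ge\frac1{1+(c-1)e^{-r}}=1-\tau . \tag{3}
$$

Let $A\subseteq H$. Since $\mathbf y\le\mathbf w$ coordinatewise, with equality on $A$,

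$$
P_{\mathbf y}(A)\ge P_{\mathbf w}(A). \tag{4}
$$

We also have

$$
P_{\mathbf z}(A)\ge P_{\mathbf w}(A)-\eta/2 . \tag{5}
$$

This is trivial if $A$ or its complement is empty. Otherwise, with $g(u)=1/(1+e^{-u})$,

$$
P_{\mathbf v}(A)=g\Big(\log\sum_{j\in A}e^{v_j}-\log\sum_{j\notin A}e^{v_j}\Big).
$$

When $\mathbf v$ changes from $\mathbf w$ to $\mathbf z$, the first logarithm falls by at most $\eta$ and the second rises by at most $\eta$. Now (5) follows from $0\le g'=g(1-g)\le\frac14$.

Use (4) for $H\setminus S$, (5) for $H\cap S$, and then (3):

$$
1-P_{\mathbf y}(S)+P_{\mathbf z}(S)
\;\ge\;P_{\mathbf y}(H\setminus S)+P_{\mathbf z}(H\cap S)
\;\ge\;P_{\mathbf w}(H)-\frac\eta2
\;\ge\;1-\tau-\frac\eta2 .
$$

Thus $P_{\mathbf y}(S)-P_{\mathbf z}(S)\le\tau+\eta/2$. Replacing $S$ by its complement gives the same bound for the opposite difference. ∎

The two lemmas combine as follows.

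**Theorem A.3.** *Let $d\in\mathscr D(\delta,r,R,LR)$ and $n\ge1$. Let $p:[-R,R]^c\to\mathbb R^c$ satisfy $\|\mathsf{Softmax}(\mathbf v)-p(\mathbf v)\|_\infty<\epsilon$ for all $\mathbf v\in[-R,R]^c$. Let $\mathbf x\in[-\frac12L^nR,\frac12L^nR]^c$, and suppose that $m=\mathsf{Amax}(\mathbf x)$ satisfies*

$$
\max_j x_j-r\le m\le\max_j x_j .
$$

*Then, with $\mathsf{Norm}(\mathbf x)=(x_1-m,\dots,x_c-m)$ and $\beta$ as in (1),*

$$
\|\mathsf{Softmax}(\mathbf x)-p(D_n(\mathsf{Norm}(\mathbf x)))\|_\infty
<\frac{c-1}{c-1+e^r}+\frac{\delta r^3L^2}{2(L^2-1)}+\epsilon
<\beta+\epsilon .
$$

*Proof.* Put $\mathbf y=\mathsf{Norm}(\mathbf x)$ and $\mathbf z=D_n(\mathbf y)$. The assumptions on $\mathbf x$ and $m$ give $\mathbf y\in[-L^nR,r]^c$ and $\max_j y_j\ge0$.

For each $j$, apply Lemma A.1 with $t=y_j$ and $s=w_j=\max(y_j,-r)$. It gives $z_j\in[-R,R]$ and $z_j\le D_n(w_j)\le w_j+\eta$. If $y_j\ge-r$, it also gives $z_j=D_n(w_j)\ge w_j-\eta$. So Lemma A.2 applies.

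Taking $S$ to be a singleton and using $\mathsf{Softmax}(\mathbf x)=\mathsf{Softmax}(\mathbf y)$, we conclude that

$$
\begin{aligned}
\|\mathsf{Softmax}(\mathbf x)-p(\mathbf z)\|_\infty
&\le\|\mathsf{Softmax}(\mathbf y)-\mathsf{Softmax}(\mathbf z)\|_\infty+\|\mathsf{Softmax}(\mathbf z)-p(\mathbf z)\|_\infty\\
&<\tau+\frac\eta2+\epsilon .
\end{aligned}
$$

Finally, $\tau+\eta/2<\beta$ because the middle term of (1) is positive. ∎

### A.2. Comparison with previous approaches

The table shows what replaces each step in the proof of Lee et al. (2023). Lemma numbers in the middle column are theirs.

| Step | Lee et al. (2023) | This paper |
|---|---|---|
| Behavior of $D_n$ | Derivative bound and cubic lower bound (Lemmas A.4, A.5), Theorem 1 of Cheon et al., and oddness | The invariant (2) |
| Logits below $-r$ | A separate case (Lemma A.1), and two truncations of the sorted vector (Lemma A.3) | One floor, giving (3) and (4) |
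| Perturbation by $\eta$ | The Jacobian of softmax (Lemma A.2) | The scalar bound $g'\le\frac14$ |

The original proof truncates once before applying $D_n$ and once after, which produces the two tail terms in (1). Our proof counts the tail only once, in (3).

For example, take HETAL's cubic $d(t)=t-t^3/432$ with $R=8$ and $L=2$. It satisfies (D1)–(D4) with $\delta=1/432$ and $r=5$. For $c=10$, we get $\beta\approx0.33$ and $\tau+\eta/2\approx0.25$. Both bounds hold for a whole class of DEPs, and both remain well above the largest sampled error, $0.0224$, that Lee et al. (2023) report for this cubic.
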